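\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\maxent}{\textsc{MaxEnt}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{From the Most Likely Matrix to All Realizations:\\
Exact Results under Linear Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that an integer matrix is known only through linear constraints with
integer coefficients, and that each candidate is weighted by a product of
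log-concave functions of its elements. The number of realizations, when the
total is known, is one such weight. We prove that two kinds of property pass
without approximation from the most likely matrix to the whole ensemble,
provided they hold for all such weights: restrictions on how the matrix moves
when the data change, and concavity inequalities with two factors on each side.
In particular, random matrices for two sets of data can be coupled so that they
differ by an irreducible move.

When the total is unknown and each element lies in at most two bounded sums, we
show that the number of realizations is log-concave in the total. Under
equality constraints with non-negative coefficients that fix the total, the
average over all realizations differs from the maximum entropy matrix by at
most a constant independent of the data. The common source of these results is
a four functions inequality on abelian groups, which removes the monotonicity
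hypothesis from the discrete Pr\'ekopa--Leindler inequality of Halikias,
Klartag and Slomka.
\end{abstract}

\section{Introduction}

A traffic matrix or a contingency table often has to be inferred from some of
its sums, or from bounds on them. One answer is the \emph{most likely} matrix,
the one produced by the largest number of assignments of distinguishable balls
to cells. These assignments are called its \emph{realizations}. Oikonomou
\cite{Oik11} found this matrix analytically, within the Stirling approximation,
for many kinds of information. His formulas respond to changes in the data in a
controlled and intuitive way. For an unknown total they rest on the concavity
of an ``entropy difference'' function.

The most likely matrix, however, may account for very few of the realizations.
Take a $10\times10$ matrix with all row and column sums equal to 10. The most
likely matrix consists of 1s, and its share of the realizations is
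$10!^{20}/100!\approx1.7\cdot10^{-27}$. With elements this small the Stirling
approximation is also poor. So it is natural to ask whether robustness and
concavity belong only to the optimum, or to the set of all realizations, and how
accurately the maximum entropy ({\maxent}) matrix describes that set. We answer
these questions for general linear information, with no assumption that the
data are large.

\paragraph{Most likely matrices and random matrices}

Let $E$ be a finite set of cells. A matrix, of any shape or dimension, is a
vector $x\in\Z^E$. The information is $Ax=b$, where $A$ is an integer matrix
with $r$ rows, and $b\in\Z^r$ is the \emph{data}. A non-negative sequence
$(c_k)_{k\in\Z}$ is \emph{log-concave} if its support is an interval and
$c_k^2\ge c_{k-1}c_{k+1}$ for all $k$. Throughout, a \emph{weight} is a function
\[
 w(x)=\prod_{e\in E}w_e(x_e),\qquad\text{each $w_e$ log-concave},
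\]
which for each $b$ is positive on only finitely many solutions of $Ax=b$. Put
\[
 M(b)=\max_{Ax=b}w(x),\qquad Z(b)=\sum_{Ax=b}w(x),
\]
both being 0 if there is no solution. The data $b$ are \emph{feasible} if
$Z(b)>0$. In that case a solution attaining $M(b)$ is \emph{most likely}, and
$X_b$ denotes the random solution that equals $x$ with probability $w(x)/Z(b)$.

If $w_e(k)=1/k!$ for $k\ge0$ and the information fixes the total $s$, then
$s!\,Z(b)$ counts the realizations, and $X_b$ is the matrix of a realization
picked uniformly. If $w_e(k)=1$ for $k\ge0$, then $Z(b)$ counts the matrices
themselves. An element is bounded or fixed by restricting the support of $w_e$.
A sum is bounded by adding a cell constrained to equal that sum, whose weight is
the indicator of an interval.

We write $g\sqsubseteq d$ if every $g_e$ lies between 0 and $d_e$ inclusive.
Log-concavity will be used only through
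\begin{equation}\label{eq:ex}
 w(x)\,w(y)\le w(x-g)\,w(y+g)\qquad\text{whenever } g\sqsubseteq x-y .
\end{equation}

\paragraph{Summary and background}

In \S\ref{sec:four} we prove an inequality that allows (\ref{eq:ex}) to be
summed over $x$ and $y$, although the map $(x,y)\mapsto(x-g,y+g)$ may be far
from injective. It contains the inequalities of Ahlswede and Daykin \cite{AD78}
and of Klartag and Lehec \cite{KL19}. The closest earlier result is that of
Halikias, Klartag and Slomka \cite{HKS21}, who reach the same conclusion on
$\Z^n$ when the map is also monotone in the sense of Knothe. Our maps come from
arbitrary choices of paths and cycles, and need not have this property.

In \S\ref{sec:robust} we show that $X_b$ is exactly as robust as the most likely
matrix. The sensitivity of optimal solutions is classical; see \cite{GV85} for
network flows and \cite{CGST86}, \cite{Onn10} for integer programs. For random
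solutions, the case where only the total is given corresponds to Efron's
monotonicity theorem \cite{Efr65}, and Chen and Gu \cite{CG24} construct a
related coupling for subgraphs with log-concave weights on their degrees. Our
result holds for every $A$.

In \S\ref{sec:concave} we characterize the inequalities
$Z(b)Z(b+p+q)\le Z(b+p)Z(b+q)$ that hold for all weights and data, and apply
this to rectangular and symmetric matrices. Barvinok \cite{Bar07} proved
approximate log-concavity for contingency tables. Exact log-concavity along
directions $\varepsilon_i-\varepsilon_j$ in networks comes from Lorentzian
polynomials \cite{BH20}, \cite{HMMS22}, \cite{BLP23}, and its analogue for other
root systems can fail \cite{KMS25}. Inequalities of this form for balls in urns
appear in \cite{KN12}. The closest recent work is \cite{LM26}, on log-concavity
for totally unimodular systems. We have not compared its method with ours, and
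we claim no novelty for the case where $p=q$ and $A$ is totally unimodular.

In \S\ref{sec:total} the total is unknown, and we characterize the information
for which the concavity found in \cite{Oik11} holds for the exact number of
realizations. Related results concern matchings \cite{HL72}, urns \cite{KN12},
and pairs of matroids \cite{Sch26}. Finally, in \S\ref{sec:accuracy} we bound
the error of the {\maxent} matrix element by element, uniformly in the data.
This complements the concentration bounds of \cite{OG16} and \cite{Oik16}, which
apply once the data are large enough, and is analogous to Darroch's theorem
\cite{Dar64} on the mean and mode of a sum of independent trials. Proofs that
are not in the text are in the Appendix.

\section{A four functions inequality}\label{sec:four}

We write $\Sigma f$ for the sum of all the values of $f$.

\begin{theorem}\label{th:four}
Let $\Gamma$ be an abelian group and $g:\Gamma\to\Gamma$ any map. Let
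$f_1,\dots,f_4:\Gamma\to[0,\infty)$ have finite supports and satisfy
\begin{equation}\label{eq:hyp}
 f_1(x)\,f_2(y)\le f_3\bigl(x-g(x-y)\bigr)\,f_4\bigl(y+g(x-y)\bigr)
 \qquad\text{for all }x,y\in\Gamma .
\end{equation}
Then $\Sigma f_1\,\Sigma f_2\le\Sigma f_3\,\Sigma f_4$.
\end{theorem}

\begin{proof}
Fix $g$ and a positive integer $k$. Consider all quadruples satisfying
(\ref{eq:hyp}) in which $f_1$ and $f_2$ each have at most $k$ points in their
support. Let $C\ge0$ be the least constant such that
$\Sigma f_1\,\Sigma f_2\le C\,\Sigma f_3\,\Sigma f_4$ for all of them. Applying
(\ref{eq:hyp}) at points where $f_1$ and $f_2$ are largest shows that
$C\le k^2$, so $C$ is finite.

Take such a quadruple and any $t\in\Gamma$, and define
\begin{align*}
 F_1(x)&=f_1(x)f_2(t-x), & F_2(y)&=f_2(y)f_1(t-y),\\
 F_3(x)&=f_3(x)f_4(t-x), & F_4(y)&=f_4(y)f_3(t-y).
\end{align*}
The pairs $(x,y)$ and $(t-y,t-x)$ have the same difference. So with $h=g(x-y)$,
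two applications of (\ref{eq:hyp}) give
\begin{align*}
 F_1(x)F_2(y)&=f_1(x)f_2(y)\cdot f_1(t-y)f_2(t-x)\\
 &\le f_3(x-h)f_4(y+h)\cdot f_3(t-y-h)f_4(t-x+h)
 \;=\;F_3(x-h)F_4(y+h).
\end{align*}
The supports of $F_1$ and $F_2$ lie in those of $f_1$ and $f_2$. Hence
$F_1,\dots,F_4$ is again one of our quadruples, and
$\Sigma F_1\,\Sigma F_2\le C\,\Sigma F_3\,\Sigma F_4$. But
$\Sigma F_1=\Sigma F_2$ and $\Sigma F_3=\Sigma F_4$, so
\[
 \sum_x f_1(x)f_2(t-x)\le\sqrt C\,\sum_x f_3(x)f_4(t-x).
\]
Summing over $t$ gives
$\Sigma f_1\,\Sigma f_2\le\sqrt C\,\Sigma f_3\,\Sigma f_4$. As $C$ was least,
$C\le\sqrt C$, and therefore $C\le1$.
\end{proof}

On $\Z^n$, taking $g(d)$ to be the positive part $d^+$ gives the inequality of
\cite{AD78}, and $g(d)=\lceil d/2\rceil$ gives that of \cite{KL19}.

The ingredients of the proof have precedents. Applying an inequality to products
such as $f_1(x)f_2(t-x)$ is Ball's device for the Brascamp--Lieb inequalities;
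see \cite{BCCT08}. Conditioning two copies on their sum is the ``folding'' of
\cite{BG13}, which Gandolfi \cite{Gan18} iterates to prove the FKG inequality.
Csikv\'ari and Imolay \cite{CI20} compare two counts in a graph by squaring both
and using induction.

\section{Changes in the data}\label{sec:robust}

Suppose that the data change from $b$ to $b+p$. Call $g\in\Z^E$ an
\emph{irreducible move} for $p$ if $Ag=p$ and no other $g'\sqsubseteq g$ in
$\Z^E$ has $Ag'=p$. The set $\G(p)$ of these moves is finite, by Dickson's
lemma. It depends on neither the weight nor $b$. Every integer $d$ with $Ad=p$
has some $g\sqsubseteq d$ in $\G(p)$.

\begin{theorem}\label{th:couple}
Let $A$ be any integer matrix and $w$ any weight. If $b$ and $b+p$ are feasible,
there is a coupling of $X_b$ and $X_{b+p}$ in which
\[
 X_{b+p}-X_b\in\G(p)\qquad\text{with probability }1.
\]
\end{theorem}

\begin{proof}
For each $d$ with $Ad=p$ choose $g(d)\in\G(p)$ with $g(d)\sqsubseteq d$, and put
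$g(d)=0$ for all other $d$. Let $\Omega$ and $\Omega'$ be the sets of integer
solutions for $b$ and $b+p$. Given $V\subseteq\Omega$, let
$V'=V+\G(p)\subseteq\Omega'$. Let $f_1,f_2,f_3,f_4$ be $w$ times the indicators
of
\[
 \Omega'\setminus V',\qquad V,\qquad\Omega\setminus V,\qquad V'
\]
respectively. Suppose $x\in\Omega'\setminus V'$ and $y\in V$, and let
$h=g(x-y)$. Then $y+h\in V'$. Also $x-h\in\Omega\setminus V$, since otherwise
$x$ would be in $V'$. With (\ref{eq:ex}), this verifies (\ref{eq:hyp}).

Write $\alpha=\Pr(X_b\in V)$ and $\beta=\Pr(X_{b+p}\in V')$. After division by
$Z(b)Z(b+p)$, Theorem \ref{th:four} says that
$(1-\beta)\alpha\le(1-\alpha)\beta$, that is, $\alpha\le\beta$. As $V$ is
arbitrary, the coupling exists by fact (F2) of \S\ref{sec:facts}.
\end{proof}

The set $\G(p)$ cannot be reduced, even for most likely matrices:

\begin{corollary}\label{cor:same}
For given $A$, $p$ and $K\subseteq\Z^E$, the following are equivalent.
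\begin{enumerate}[i.]
\item For all weights and all feasible $b$, $b+p$, there are most likely
matrices $y$ for $b$ and $x$ for $b+p$ with $x-y\in K$.
\item For all weights and all feasible $b$, $b+p$, there is a coupling with
$X_{b+p}-X_b\in K$ with probability 1.
\item $\G(p)\subseteq K$.
\end{enumerate}
\end{corollary}

For instance, if certain elements or sums of the most likely matrix increase
with the data, whatever the weight, then those of the random matrix increase
jointly in the stochastic order. Taking $K$ to be a ball gives numerical bounds.

\begin{corollary}\label{cor:lip}
The coupling of Theorem \ref{th:couple} has the following properties.
\begin{enumerate}[a)]
\item If $A$ has $r$ rows and entries of absolute value at most $\Delta\ge1$,
then
\[
 \|X_{b+p}-X_b\|_1\le(2r\Delta+1)^r\,\|p\|_1 ,
\]
however many cells there are.
\item If $Ax$ lists the row and column sums of a rectangular matrix, then
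\[
 \|X_{b+p}-X_b\|_\infty\le\tfrac12\|p\|_1 .
\]
\end{enumerate}
The same bounds hold for $\E X_{b+p}-\E X_b$.
\end{corollary}

\begin{example}
Let a $2\times2$ matrix have row sums $(3,2)$ and column sums $(3,2)$. The
values $x_{11}=1,2,3$ have 30, 60 and 10 realizations. If both pairs of sums
become $(4,2)$, the values $x_{11}=2,3,4$ have 90, 120 and 15. The irreducible
moves are
\[
 \begin{pmatrix}1&0\\0&0\end{pmatrix}\qquad\text{and}\qquad
 \begin{pmatrix}0&1\\1&-1\end{pmatrix}.
\]
Use the second with probability $0$, $1/6$, $1/3$ when $x_{11}=1,2,3$, and the
first otherwise. This carries the old distribution exactly to the new one.
\end{example}

\section{Concavity in the data}\label{sec:concave}

\subsection{Arbitrary linear information}

Say that a pair $p,q\in\Z^r$ \emph{splits} if for every $d\in\Z^E$ with $Ad=p+q$
there is a $g\in\Z^E$ with $g\sqsubseteq d$ and $Ag=p$.

\begin{theorem}\label{th:quad}
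For any integer matrix $A$ and any $p,q\in\Z^r$, the following are equivalent.
\begin{enumerate}[i.]
\item $M(b)\,M(b+p+q)\le M(b+p)\,M(b+q)$ for all weights and all $b$.
\item For all weights and all $b$,
\begin{equation}\label{eq:quad}
 Z(b)\,Z(b+p+q)\le Z(b+p)\,Z(b+q).
\end{equation}
\item The pair $p,q$ splits.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (iii). Let $g(d)$ be the vector that it provides when $Ad=p+q$, and 0
otherwise. If $Ax=b+p+q$, $Ay=b$ and $h=g(x-y)$, then $A(x-h)=b+q$ and
$A(y+h)=b+p$. So (\ref{eq:ex}) gives (i). It also gives (\ref{eq:hyp}) for the
restrictions of $w$ to these four solution sets, and (ii) follows from Theorem
\ref{th:four}.

Conversely, let $Ad=p+q$ and write $d=d^+-d^-$. Let $w_e(k)=1/k!$ for $k$
between $d^-_e$ and $d^+_e$, and 0 elsewhere, and take $b=Ad^-$. The left sides
in (i) and (ii) are positive. So either inequality yields a $z$ with $w(z)>0$
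and $Az=b+p$. Then $g=z-d^-$ is as required in (iii).
\end{proof}

With $p=q$ this is a discrete form of Pr\'ekopa's theorem on marginals, with a
hypothesis that is necessary as well as sufficient.

\subsection{Given row and column sums}\label{sec:rect}

Let $Ax$ list the row and column sums of an $n\times m$ matrix. Regard the rows
and columns as the nodes of a complete bipartite graph. For $p=(u,v)$ and a set
$S$ of nodes, put
\[
 p(S)=\sum_{\text{rows }i\in S}u_i-\sum_{\text{columns }j\in S}v_j .
\]
Call $p$ \emph{balanced} if $\sum_iu_i=\sum_jv_j$. Call $S$ a \emph{bond} if $S$
and its complement are both non-empty and induce connected subgraphs.

\begin{proposition}\label{prop:rect}
Let $p$ and $q$ be balanced. Then (\ref{eq:quad}) holds for all weights and all
$b$ if and only if $p(S)\,q(S)\ge0$ for every bond $S$.
\end{proposition}

In terms of traffic, two changes of demand always have diminishing returns
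exactly when they never load a bond in opposite directions.

\begin{example}
With $w_e(k)=1/k!$ and no other information we have the gravity model, where
$Z(u,v)=s!/(\prod_iu_i!\prod_jv_j!)$. Let $p$ and $q$ each add one trip, to
different destinations. If both trips leave origin $i$, the condition holds, and
the left side of (\ref{eq:quad}) divided by the right is
$\frac{(s+2)(u_i+1)}{(s+1)(u_i+2)}\le1$. By Proposition \ref{prop:rect}, the
inequality survives when we bound or fix any of the elements. If the origins
differ, the condition fails and the ratio is $\frac{s+2}{s+1}>1$.
\end{example}

\subsection{Symmetric matrices}

Now let the matrix be $n\times n$ and symmetric, with zero diagonal. The cells
are the unordered pairs $\{i,j\}$, and $Ax$ lists the $n$ row sums. For $n\ge3$
this $A$ is not totally unimodular, and parity matters.

\begin{proposition}\label{prop:sym}
Let $p,q\in\Z^n$ have even entries, and suppose that
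$(z\cdot p)(z\cdot q)\ge0$ for all $z\in\{-1,0,1\}^n$. Then (\ref{eq:quad})
holds for all weights and all $b$. In particular, $Z(b+kp)$ is log-concave in
$k$ for every $p$ with even entries.
\end{proposition}

\begin{example}
Let $F_k$ be the number of $k$-regular spanning subgraphs of any finite simple
graph. Allowing the values 0 and 1 on its edges, and only 0 elsewhere, we get
\[
 F_k^2\ge F_{k-2}\,F_{k+2}.
\]
The step 2 is needed, since two disjoint triangles have $F_0=F_2=1$ and $F_1=0$.
For the complete graph with $n$ odd and $0\le k\le(n-3)/2$, let $b,p,q$ be
constant vectors with entries $k$, $2$ and $n-3-2k$. As $F_k=F_{n-1-k}$, we find
$F_k\le F_{k+2}$. So on an odd number of labelled vertices the number of regular
graphs is non-decreasing in the (necessarily even) degree, up to the middle.
\end{example}

\section{Bounds, with the total sum unknown}\label{sec:total}

Fix an integer matrix $B$ with columns indexed by $E$. In this section the
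information consists of lower and upper \emph{bounds}, possibly infinite, on the
elements of $x\in\N^E$ and on the entries of $Bx$. Given prior factors
$\pi_e>0$, let
\begin{equation}\label{eq:R}
 R(s)=\sum_x s!\prod_e\frac{\pi_e^{x_e}}{x_e!},
\end{equation}
the sum being over the $x$ of total $s$ that obey the bounds. When all
$\pi_e=1$, this is the number of realizations with $s$ balls.

The concavity of the entropy difference (\cite{Oik11}, Proposition A.2) suggests
that $\ln R(s)$ should be concave. The largest term of (\ref{eq:R}) does not
have this property: with two cells and no bounds its values are
$1,1,2,3,6,\dots$ For the whole sum, the only obstruction is that some choice of
bounds may leave a gap in the possible totals.

\begin{theorem}\label{th:total}
For any integer matrix $B$, the following are equivalent.
\begin{enumerate}[i.]
\item For all bounds, the possible totals form an interval of integers.
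\item For all bounds and all $\pi$, the sequence $R(s)$ is log-concave.
\item For every $d\in\Z^E$ of positive total there is a $g\in\Z^E$ of total 1
with $g\sqsubseteq d$ and $Bg\sqsubseteq Bd$.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:two}
Let $Bx$ list the sums of $x$ over a family of sets, with each cell in at most
two of the sets. Then for all bounds on these sums and on the elements, and for
all $\pi$:
\begin{enumerate}[a)]
\item $R(s)$ is log-concave.
\item If $R(s)$ and $R(s+1)$ are positive, the random matrices of totals $s$ and
$s+1$, weighted as in (\ref{eq:R}), can be coupled so that none of these sums
decreases.
\end{enumerate}
\end{proposition}

A bound on the total merely truncates $R$. So Proposition \ref{prop:two} covers
every kind of information in \cite{Oik11}, including the 3-dimensional one. It
also covers symmetric matrices, and simultaneous bounds on rows, columns and
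elements. Part (b) is the exact form of the behavior in Example 2 of that paper,
where the row sums of the most likely matrix rise with $s$.

\begin{example}
Bound the row sums of a $2\times2$ matrix above by $(2,1)$, the column sums by
$(2,1)$, and $x_{11}$ by 1. Then $R(0),\dots,R(3)=1,4,8,6$. The sequence is
log-concave, and its peak is not at the largest total.

Two sets per cell cannot be replaced by three. Divide the cells of a $5\times5$
matrix into a set $S_0$ of 19 cells and three pairs $S_1,S_2,S_3$. For
$i=1,2,3$, bound the sum over $S_0\cup S_i$ above by 1. Then
$R(0),\dots,R(3)=1,25,24,48$, which has two peaks. A similar example for three
matroids is in \cite{Sch26}.
\end{example}

\section{Accuracy of the maximum entropy matrix}\label{sec:accuracy}

We return to equality constraints. Let $A$ have non-negative integer entries and
no zero column, and let $w_e(k)=\pi_e^k/k!$ for all $k\ge0$, where $\pi_e>0$.
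Fixed elements are allowed: delete their cells and adjust $b$. Inequality bounds
are not allowed here. For feasible $b$, let $\hat x$ be the unique maximizer of
\begin{equation}\label{eq:ent}
 -\sum_e x_e\bigl(\ln(x_e/\pi_e)-1\bigr)
 \qquad\text{over real }x\ge0\text{ with }Ax=b .
\end{equation}
When all $\pi_e=1$ and the information fixes the total, $\hat x$ is the
{\maxent} matrix, and $\bar x=\E X_b$ is the average over all realizations.

\begin{theorem}\label{th:mean}
Under these assumptions there is a constant $C$, depending only on $A$, such
that for all $\pi$, all feasible $b$, and every cell $e$,
\[
 |\bar x_e-\hat x_e|\le C,\qquad \Var (X_b)_e\le C\,\bar x_e .
\]
\end{theorem}

So the mean square error of the prediction $\hat x_e$ is at most
$C\hat x_e+2C^2$. This holds however large the other elements are, and however
close the data are to being infeasible. For row and column sums we can say more:
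the product form of the {\maxent} matrix holds for the exact average, to within
one ball per cell.

\begin{proposition}\label{prop:prod}
Let the information consist of the row and column sums of an $n\times m$ matrix
and any set of fixed elements, and let it be feasible. Then there are
$\lambda_i,\mu_j>0$ such that in every cell that is not fixed
\begin{equation}\label{eq:prod}
 \pi_{ij}\lambda_i\mu_j-1\le\bar x_{ij}\le\pi_{ij}\lambda_i\mu_j .
\end{equation}
Moreover, $|\bar x_{ij}-\hat x_{ij}|\le(n-1)(m-1)$.
\end{proposition}

\begin{example}
In \cite{Oik11}, \S7.2, the {\maxent} matrix is computed for a zero diagonal and
row and column sums $(40,20,30,40)$. Multiply these sums by any positive integer
$k$. Then $\hat x$ is multiplied by $k$, and each of its elements stays within 9
of the average over all realizations.
\end{example}

\section{Conclusion}

Table \ref{tab:summary} lists the properties of most likely and {\maxent}
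matrices for which we found exact counterparts. In the first two lines the
counterpart is equivalent to the original property, when each is required for
all weights. Such statements about the ensemble can therefore be established by
looking at optimal matrices alone.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|}\hline
\emph{Property of the optimum}&\emph{Exact counterpart}&\emph{Information}\\
\hline
Moves irreducibly&Coupling of $X_b$ and $X_{b+p}$&Any integer $A$\\
Concavity in the data&Inequality (\ref{eq:quad})&$p,q$ that split\\
Concavity in the total&$R(s)$ is log-concave&At most two sums per cell\\
Stirling approximation&$\bar x-\hat x$ is bounded&Equalities, $A\ge0$\\
Product form&Inequality (\ref{eq:prod})&Row and column sums\\ \hline
\end{tabular}
\caption{\label{tab:summary}Exact counterparts obtained in this paper.}
\end{table}

We make no claim about inequalities with more than two factors on each side. The
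couplings are shown to exist, but we give no efficient way to construct them.
The best constants in \S\ref{sec:accuracy} also remain to be found.

\appendix
\section{Auxiliary results and Proofs}

\subsection{Flows, couplings and decompositions}\label{sec:facts}

We use four known facts. A sum of vectors is \emph{conformal} if each term is
$\sqsubseteq$ the sum.

\begin{enumerate}[(F1)]
\item Take a directed graph with integer capacities, and integers on its nodes
that sum to 0. There is an integer flow within the capacities, having these net
outflows, if and only if for each node set $S$ their sum over $S$ is at most the
capacity leaving $S$ \cite{Gal57}.
\item Let $Y$ and $X$ be random variables with finitely many values. There is a
coupling supported on a given relation if and only if
$\Pr(Y\in V)\le\Pr(X\in V')$ for all $V$, where $V'$ is the set of points
related to some point of $V$. This is the supply--demand theorem \cite{Gal57}.
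\item A \emph{circuit} of $A$ is a non-zero integer vector in $\ker A$ with
minimal support and coprime entries. Each real vector in $\ker A$ is a conformal
sum of at most $\dim\ker A$ positive multiples of circuits \cite{Onn10}. For row
and column sums, the circuits are the cycles with alternating entries $\pm1$.
\item The \emph{Graver elements} of $A$ are the $\sqsubseteq$-minimal non-zero
integer vectors in $\ker A$. Each integer vector in $\ker A$ is a conformal sum
of them \cite{Onn10}. If $A$ has $r$ rows and entries of absolute value at most
$\Delta$, they have $\ell_1$-norm at most $(2r\Delta+1)^r$ \cite{EHK18}.
\end{enumerate}

We view a rectangular integer matrix $d$ as a flow. It sends $d_{ij}$ units from
row $i$ to column $j$ if $d_{ij}>0$, and $-d_{ij}$ units the other way if
$d_{ij}<0$. Its net outflow from a node set $S$ is then $(Ad)(S)$, in the
notation of \S\ref{sec:rect}.

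\subsection{Proofs for \S\ref{sec:robust}}

\subsubsection*{Proof of Corollary \ref{cor:same}}

Theorem \ref{th:couple} shows that (iii) implies (ii). To get (i), let $y$ and
$x'$ be most likely for $b$ and $b+p$, and take $g\sqsubseteq x'-y$ in $\G(p)$.
By (\ref{eq:ex}),
\[
 w(x')w(y)\le w(x'-g)w(y+g)\le w(y)w(y+g).
\]
So $x=y+g$ is most likely for $b+p$.

Conversely, let $g\in\G(p)$. Take $w_e(k)=1/k!$ for $k$ between $g_e^-$ and
$g_e^+$, and 0 elsewhere, and let $b=Ag^-$. If $x$ has positive weight and
$Ax=b+p$, then $x-g^-\sqsubseteq g$ and $A(x-g^-)=p$, so $x=g^+$. If $y$ has
positive weight and $Ay=b$, the same argument applied to $g^+-y$ gives $y=g^-$.
Hence either (i) or (ii) forces $g\in K$.\qed

\subsubsection*{Proof of Corollary \ref{cor:lip}}

Let $g\in\G(p)$. No non-zero integer $h\sqsubseteq g$ has $Ah=0$, for otherwise
$g-h$ would contradict irreducibility.

(a) By (F4), $(g,p)$ is a conformal sum of Graver elements of $[A\mid -I]$. By
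the preceding remark, each of them is non-zero on the last $r$ coordinates. So
there are at most $\|p\|_1$ of them, each of norm at most $(2r\Delta+1)^r$.

(b) The flow $g$ has no directed cycle. So it is a sum of unit flows along
simple paths, from nodes of positive net outflow to nodes of negative net
outflow. There are $\frac12\|p\|_1$ paths, and each uses a cell at most once.

The bounds on expectations follow from the convexity of norms.\qed

\subsection{Proofs for \S\ref{sec:concave}}

\subsubsection*{Proof of Proposition \ref{prop:rect}}

By Theorem \ref{th:quad} we must decide when $p,q$ splits. Assume the condition
on bonds, and let $Ad=p+q$. Give each arc of the flow $d$ the capacity
$|d_{ij}|$, and let $c(S)$ be the capacity leaving $S$. By (F1) it is enough to
show that $p(S)\le c(S)$ for all non-empty proper $S$.

Let $S$ be a bond. If $p(S)\le0$ there is nothing to prove. Otherwise
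$q(S)\ge0$, and $c(S)\ge p(S)+q(S)\ge p(S)$.

Next let $S$ be connected, and let $T_1,\dots,T_k$ be the components of its
complement. Each $T_l$ is adjacent to $S$, so its complement $T_l^c$ is a bond.
We have $c(S)=\sum_lc(T_l^c)$, and $p(S)=\sum_lp(T_l^c)$ because $p$ is
balanced. So the inequality holds for $S$. For a general $S$, both $p$ and $c$
are additive over its components.

Now suppose that $p(S)q(S)<0$ for a bond $S$. Join spanning trees of $S$ and of
its complement by one edge. As $p+q$ is balanced, the resulting tree supports an
integer $d$ with $Ad=p+q$. The flow of $d$ out of $S$ along the joining edge is
$p(S)+q(S)$. For a $g\sqsubseteq d$ with $Ag=p$ it would be $p(S)$, which does
not lie between 0 and $p(S)+q(S)$. So the pair does not split.\qed

\subsubsection*{Proof of Proposition \ref{prop:sym}}

We show that $p,q$ splits, following the usual proof of Petersen's 2-factor
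theorem. Let $d$ be a symmetric integer matrix with zero diagonal and row sums
$p+q$. These sums are even, so the pairs $\{i,j\}$ with $d_{ij}$ odd form a
graph with even degrees. Orient it so that each in-degree equals the
corresponding out-degree. Put
\[
 d'_{ij}=\begin{cases}
 (d_{ij}+1)/2,& i\to j,\\
 (d_{ij}-1)/2,& j\to i,\\
 d_{ij}/2,& d_{ij}\text{ even}.
 \end{cases}
\]
Then $d=d'+(d')^T$ is a conformal sum, and both the row sums and the column sums
of $d'$ equal $(p+q)/2$.

Let $P=(p/2,p/2)$ and $Q=(q/2,q/2)$. If $S$ consists of rows $I$ and columns
$J$, then $P(S)=z\cdot p/2$ and $Q(S)=z\cdot q/2$, where $z=1_I-1_J$. So the
preceding proof gives an integer $g'\sqsubseteq d'$ with row and column sums
$p/2$. The matrix $g=g'+(g')^T$ is symmetric, has row sums $p$, and satisfies
$g\sqsubseteq d$.

For the last claim, apply (\ref{eq:quad}) with $q=lp$, $l\ge1$. The case $l=1$
is the log-concavity inequality, and the general case excludes gaps in the
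support.\qed

\subsection{Proofs for \S\ref{sec:total}}

\subsubsection*{Proof of Theorem \ref{th:total}}

By definition, (ii) implies (i). Assume (i), and let $d$ have positive total.
Bound each element, and each entry of $Bx$, between its values at $d^-$ and
$d^+$. Both $d^-$ and $d^+$ obey these bounds. So some $z$ obeys them and has
total one more than that of $d^-$. Then $g=z-d^-$ proves (iii).

Assume (iii). If $x$ and $y$ obey the bounds, $x$ has the larger total, and $g$
is given by (iii) for $d=x-y$, then $x-g$ and $y+g$ obey the bounds too. So the
support of $R$ is an interval.

Let $W_s(x)=\prod_e\pi_e^{x_e}/x_e!$ if $x\in\N^E$ has total $s$ and obeys the
bounds, and let $W_s(x)=0$ otherwise. Fix $s\ge1$ and a cell $e$. If $d$ has
total 2 and $g$ satisfies (iii), then so does $d-g$. We may therefore choose
$g=g(d)$ with $|g_e|\le|d_e|/2$. This $g_e$ lies between 0 and $d_e-1$, both
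when $d_e\ge1$ and when $d_e\le0$. Put $g(d)=0$ when the total of $d$ is not 2.
We claim that
\[
 f_1(x)=x_eW_{s+1}(x),\qquad f_2=W_{s-1},\qquad
 f_3(x)=x_eW_s(x),\qquad f_4=W_s
\]
satisfy (\ref{eq:hyp}). Let $f_1(x)f_2(y)>0$ and $g=g(x-y)$. Then $x-g$ and
$y+g$ have total $s$ and obey the bounds. The powers of $\pi$ on the two sides
agree, and the factorials in cells other than $e$ are handled by (\ref{eq:ex}).
In cell $e$ we need
\[
 \frac1{(x_e-1)!\;y_e!}\le\frac1{(x_e-1-g_e)!\;(y_e+g_e)!},
\]
which holds because $g_e$ lies between 0 and $(x_e-1)-y_e$.

Apply Theorem \ref{th:four}, and add the resulting inequalities over all $e$.
This gives
\[
 (s+1)\,\Sigma W_{s+1}\,\Sigma W_{s-1}\le s\,(\Sigma W_s)^2 .
\]
Since $R(s)=s!\,\Sigma W_s$, this says that $R(s+1)R(s-1)\le R(s)^2$.\qed

\subsubsection*{Proof of Proposition \ref{prop:two}}

Let $d$ have positive total. Put $|d_e|$ tokens in cell $e$, each with the sign
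of $d_e$. Separately for each set of the family, match positive with negative
tokens in that set until the unmatched ones all have the same sign. Each token
is matched at most twice, so the tokens form paths and cycles with alternating
signs. Each component has signed total $0$ or $\pm1$. Hence some component is a
path of total 1, possibly a single token. Let $g$ record its tokens.

Clearly $g\sqsubseteq d$. The sum of $d$ over a set is the signed number of
tokens unmatched in that set, and the sum of $g$ counts those of them that are
on the path. So $Bg\sqsubseteq Bd$, and (a) follows from Theorem \ref{th:total}.

A token inside the path is matched in both of its sets, and the tokens at the
ends are positive. So we also have $Bg\ge0$. To prove (b), add cells $y$ with
the equations $Bx-y=0$ and $\sum_ex_e=s$, and put the bounds into the weight.
Let $(d,Bd)$ be an irreducible move for raising $s$ by 1. The vector $(g,Bg)$
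just constructed effects the same change and is $\sqsubseteq(d,Bd)$. So $g=d$
and $Bd\ge0$. Now apply Theorem \ref{th:couple}.\qed

\subsection{Proofs for \S\ref{sec:accuracy}}

Let $a_e$ be column $e$ of $A$, and write $\bar x(c)=\E X_c$ for feasible $c$.
Since $k\,w_e(k)=\pi_e\,w_e(k-1)$,
\begin{equation}\label{eq:mean}
 \bar x_e(c)=\pi_e\,Z(c-a_e)/Z(c).
\end{equation}

By (F3), $\bar x-\hat x$ is a conformal sum of at most $\dim\ker A$ terms $th$,
with $t>0$ and $h$ a circuit. For each of these terms,
\begin{equation}\label{eq:gap}
 \bar x_e\ge\hat x_e+t\quad\text{if }h_e>0,\qquad\qquad
 \bar x_e\le\hat x_e-t\quad\text{if }h_e<0 .
\end{equation}
Both kinds of cell occur, by our assumption on $A$. Where $h_e<0$ we have
$\hat x_e\ge t>0$, so $\hat x+\epsilon h\ge0$ for small $\epsilon>0$. If
$\hat x_e$ were 0 in a cell with $h_e>0$, the derivative of (\ref{eq:ent}) in
the direction $h$ would be $+\infty$, which is impossible. So $\hat x$ is
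positive on the support of $h$, and this derivative vanishes:
\begin{equation}\label{eq:opt}
 \prod_e(\hat x_e/\pi_e)^{h_e^+}=\prod_e(\hat x_e/\pi_e)^{h_e^-}.
\end{equation}

\subsubsection*{Proof of Theorem \ref{th:mean}}

Let $\kappa$ be the largest $\|g\|_\infty$ over all $g$ in the finite sets
$\G(a_e)$. Let $L$ be the largest $\ell_1$-norm of a circuit, or 0 if there is
none. By Theorem \ref{th:couple},
\begin{equation}\label{eq:step}
 \|\bar x(c)-\bar x(c-a_e)\|_\infty\le\kappa
 \qquad\text{if $c$ and $c-a_e$ are feasible}.
\end{equation}
We claim that every term $th$ has $t\le\kappa L$. Suppose that $t>\kappa L$.

List the cells as $e_1,\dots,e_k$, with $e$ repeated $h_e^+$ times, so that
$1\le k\le L$. Put $b_0=b$ and $b_l=b_{l-1}-a_{e_l}$. If $b_0,\dots,b_{l-1}$ are
feasible, then (\ref{eq:step}) and (\ref{eq:gap}) give
\[
 \bar x_{e_l}(b_{l-1})\ge\bar x_{e_l}-\kappa L>\hat x_{e_l}>0 ,
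\]
so $b_l$ is feasible by (\ref{eq:mean}). Multiplying the identities
(\ref{eq:mean}) for $l=1,\dots,k$ yields
\[
 Z(b-Ah^+)/Z(b)>\prod_e(\hat x_e/\pi_e)^{h_e^+}.
\]
Now do the same with $h^-$. The final data $b-Ah^-=b-Ah^+$ are feasible. So are
all the intermediate data, since they are obtained by adding balls to a solution
for the final data. This time
$\bar x_{e_l}(b_{l-1})\le\bar x_{e_l}+\kappa L<\hat x_{e_l}$, and so
\[
 Z(b-Ah^-)/Z(b)<\prod_e(\hat x_e/\pi_e)^{h_e^-}.
\]
The two inequalities contradict (\ref{eq:opt}). This proves the claim, and hence
$\|\bar x-\hat x\|_\infty\le|E|\,\kappa L^2$.

For the variance, let $\xi=(X_b)_e$. If $\bar x_e=0$ then $\xi=0$. Otherwise
$b-a_e$ is feasible, and
\[
 \E\,\xi(\xi-1)=\pi_e^2\,Z(b-2a_e)/Z(b)=\bar x_e\cdot\bar x_e(b-a_e)
 \le\bar x_e(\bar x_e+\kappa).
\]
Thus $\Var\xi\le(\kappa+1)\bar x_e$. Take $C=\max(|E|\,\kappa L^2,\kappa+1)$.\qed

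\subsubsection*{Proof of Proposition \ref{prop:prod}}

Fixing an element amounts to giving it a weight supported at one point, so
Corollary \ref{cor:lip}(b) and Proposition \ref{prop:rect} apply. Record the
data as the vector of net outflows $b=(u,-v)$. Then
$a_{ij}=\varepsilon_i-\varepsilon_j$, where $\varepsilon_\alpha$ is the unit
vector of node $\alpha$. For any nodes $\alpha,\beta$ put
\[
 \rho(\alpha,\beta)=Z(b+\varepsilon_\alpha-\varepsilon_\beta)/Z(b).
\]
Let $p=\varepsilon_\beta-\varepsilon_\alpha$ and
$q=\varepsilon_\beta-\varepsilon_\gamma$. Their sums over a node set $S$ are
both $\ge0$ if $\beta\in S$, and both $\le0$ otherwise. So Proposition
\ref{prop:rect}, applied at the data $b+\varepsilon_\alpha-\varepsilon_\beta$,
gives
\[
 \rho(\alpha,\beta)\,\rho(\beta,\gamma)\le\rho(\alpha,\gamma).
\]
Since $\rho(\alpha,\alpha)=1$, the product of $\rho$ around any cycle of nodes
is at most 1. In other words, the arcs with $\rho>0$ and lengths $-\ln\rho$ form
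no negative cycle. Shortest-path potentials therefore provide numbers
$\tau_\alpha>0$ with $\rho(\alpha,\beta)\le\tau_\alpha/\tau_\beta$ for all
$\alpha,\beta$.

Put $\lambda_i=1/\tau_i$ for rows and $\mu_j=\tau_j$ for columns. If cell
$(i,j)$ is not fixed, then $b+a_{ij}$ is feasible. By (\ref{eq:mean}) and
Corollary \ref{cor:lip}(b),
\[
 \bar x_{ij}=\pi_{ij}\,\rho(j,i)\le\pi_{ij}\lambda_i\mu_j
 \le\frac{\pi_{ij}}{\rho(i,j)}=\bar x_{ij}(b+a_{ij})\le\bar x_{ij}+1 .
\]
This is (\ref{eq:prod}).

Let $y_{ij}=\pi_{ij}\lambda_i\mu_j$, and consider a term $th$ of
$\bar x-\hat x$. As $h$ has zero row and column sums, (\ref{eq:opt}) also holds
with $y$ in place of $\hat x$. If $t>1$, then (\ref{eq:gap}) and (\ref{eq:prod})
give $y_e>\hat x_e$ where $h_e>0$, and $y_e<\hat x_e$ where $h_e<0$. This is
incompatible with the two identities. So $t\le1$. There are at most $(n-1)(m-1)$
terms, and each circuit has entries $0,\pm1$, which gives the bound.\qed

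\end{document}
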